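# VOTE THRESHOLDS FOR CERTIFIED SPIKE-RETIMING SMOOTHING OF LATENCY CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal quotient smoothing certifies a spiking classifier against total spike displacement $B$ by polling it on $2B+1$ count-preserving transformations, each of which moves a spike by $O(B)$ bins. We ask how many votes are needed when the transformations are arbitrary and every retiming within budget must change less than half of the vote weight. For every source, five votes achieve mean displacement at most $80B$ per spike. For uniform latency codes (one spike per line) with at least two lines, $B\ge2$, and horizon $T\ge2B$, the optimum is $\Theta(T)$ with one or two votes, $\Theta(B\log(T/B))$ with three or four, and $\Theta(B)$ with five or more. The five transformations couple the lines, and we do not give an efficient algorithm for them. Worst-case inputs permit no such saving. For latency codes on at least $4B$ lines, the least number of equally weighted votes that bounds displacement independently of $T$ is exactly $2B+1$. Arbitrary weights save at most $O(\sqrt B)$ votes.

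## 1 INTRODUCTION

An attacker who only shifts spikes in time can alter the output of a spiking neural network (Yu et al., 2026). Temporal quotient smoothing (Anonymous, 2027) defends against total displacement $B$ by a vote. The classifier is run on several count-preserving transformations of the input, chosen so that a retiming within budget changes less than half of the vote weight. The main kernel cuts the timeline with period $2B+1$ and casts one vote per phase. Its *transport*, the displacement caused by smoothing itself, is $O(B)$ per spike.

That work minimizes transport over temporal partitions but does not optimize the number of votes. Each vote costs a forward pass, and the attacks that succeed in its event-camera experiments use budgets in the thousands. Its inexpensive alternative, the all-or-none kernel, discards all timing information on most of the vote weight.

In this paper, we study the trade-off between votes and transport over all count-preserving transformations. Averaged over a source, transport $O(B)$ needs only five votes at every budget. The idea is to stagger the votes across resolutions instead of across time. If transport must be small on every input, a topological obstruction restores the periodic vote count.

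**Contributions.** 1) For every source and all event counts, we construct a five-vote kernel with mean transport at most $80B$. It has the hit bound $2/5$ at every budget, whereas Period-5 has it at $B=2$. 2) For uniform latency codes with $L\ge2$ lines, $B\ge2$, and $T\ge2B$, we find the optimal mean transport for every number of votes, up to absolute constants. Four votes do not suffice for $O(B)$. 3) For latency codes with $L\ge4B$, we show that horizon-independent worst-case transport needs $2B+1$ equally weighted votes. With arbitrary weights, we find the order of the optimum for all vote counts up to $2B-C\sqrt B$, where $C$ is an absolute constant and $T\ge2B$.

## 2 Related Work

**Finite-vote smoothing.** The closest work is Anonymous (2027), whose event model and objective we adopt. Its optimality results compare temporal partitions under a fixed decoder. Deterministic splitting noise (Levine & Feizi, 2021) also enumerates shifted quantizers, with a vote count linear in the quantized radius. Neither paper bounds the number of votes needed by arbitrary transformations. Głuch & Urbanke (2020) build a robust classifier from one padded random partition. This protects most inputs, but gives no hit bound for all nearby pairs. Our elementary $\Omega(B)$ bound is analogous to noise bounds under a total-variation constraint (Geng et al., 2019).

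**Random partitions and topological obstructions.** Our construction starts from standard tools: hierarchical random partitions (Bartal, 1996), clustering by random shifts (Miller et al., 2013), and Poisson races (Li & El Gamal, 2018). The logarithmic loss for four votes parallels the loss in approximating grids by trees (Alon et al., 1995). Sperner and Poincaré–Miranda arguments bound list sizes for rounding and replicable algorithms (Vander Woude et al., 2022; Dixon et al., 2023; Chase et al., 2023), and Hopkins & Moran (2025) relate such bounds to seed length within one bit. We borrow from this literature the device of listing all outputs above a probability threshold. Its bounds for rounding and estimation grow with the dimension, whereas our threshold is set by the discrete budget. Bendersky & Grbić (2023) bound the connectivity of Vietoris–Rips complexes of cubes through domination numbers. Our weighted bound follows their approach, with a discrepancy theorem in place of their counting step.

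## 3 Problem Setup

### 3.1 Inputs and distance

Let $[T]=\{0,\dots,T-1\}$, with integers $T\ge2$ and $B\ge1$. Fix the event counts of the $L$ lines, and let $N\ge1$ be their sum. Events on a line have distinct times. Listing each line's times in increasing order identifies the valid inputs with a set $\mathcal X\subset\mathbb Z^N$, on which the retiming distance is $d(x,x')=\|x-x'\|_1$. Retiming preserves counts, so different count vectors can be treated separately. A *latency code* has one event per line, and then $\mathcal X=[T]^L$.

### 3.2 Kernels and transport

A *$V$-vote kernel* consists of maps $\Pi_1,\dots,\Pi_V:\mathcal X\to\mathcal X$, called atoms, and weights $\mu_r\ge0$ summing to one. Atom $r$ casts weight $\mu_r$ for the class predicted on $\Pi_r(x)$. The *hit bound* and the *transport* per spike are

$$\delta=\max_{d(x,x')\le B}\sum_r\mu_r\mathbf 1[\Pi_r(x)\ne\Pi_r(x')],\qquad D(x)=\frac1N\sum_r\mu_r\,d(x,\Pi_r(x)).$$

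A vote margin above $2\delta$ certifies the prediction. This test can succeed only if $\delta<1/2$, in which case we call the kernel *certifying*. Mean transport is $\mathbb E\,D(x)$ under a source, and worst-case transport is $\max_xD(x)$.

The Period-$p$ kernel of Anonymous (2027) has one atom for each residue modulo $p$. The atom cuts the timeline at the boundaries in that residue class and replaces the events in each block by a canonical placement. We use one median orientation; using both doubles the vote count. A retiming within budget crosses at most $B$ boundaries and so changes at most $B$ atoms. Thus Period-$(2B+1)$ is certifying, with $D\le2B$ in general and $D\le B$ on latency codes.

## 4 Smoothing with Five Votes

### 4.1 Padded projections

We first need a projection that is usually constant near a given input.

**Lemma 1 (Count-preserving padded projection).** *For every $\tau>0$ there are random maps $Y:\mathcal X\to\mathcal X$ and $\rho:\mathcal X\to[0,\infty)$ with the following properties.*

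1. *Almost surely, $\rho$ is 1-Lipschitz, and $Y(x')=Y(x)$ whenever $d(x,x')<\rho(x)$.*
2. *For each $x$, the variables $Y(x)$ and $\rho(x)$ are independent, $\mathbb E\,d(x,Y(x))\le N\tau$, and $\Pr[\rho(x)\le u]\le2u/\tau$ for $u\ge0$.*

The proof, in Appendix A.1, combines a Poisson race with a nonexpansive repair of the event times.

### 4.2 Staggered scales

An input near a cell boundary of one projection can fall back to a coarser projection. We stagger these fallbacks so that a retiming within budget triggers at most one of them.

**Theorem 2 (Constant-vote kernels).** *Fix any event counts, budget $B$, and source on $\mathcal X$.*

*(a) For every $V$, some equally weighted $V$-vote kernel has $\delta\le2/V$ and mean transport at most $16VB$. In particular, five votes give $\delta\le2/5$ and mean transport at most $80B$.*

*(b) If $T\ge2B$, some equally weighted three-vote kernel has $\delta\le1/3$ and mean transport at most $24B\log_2(T/B)$.*

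With one hierarchy of projections, an atom falls back beyond scale $s$ with probability $O(VB/s)$. Summing over scales gives the logarithm in (b). Using the finer of two independent hierarchies squares this probability and removes the logarithm. Two atoms can then change, so a majority needs five votes. The hit bound holds for all pairs of inputs, including those outside the support of the source (Appendix A.2).

## 5 Lower Bounds on the Number of Votes

All results in this section concern latency codes.

### 5.1 Mean transport

**Theorem 3 (Two- and four-vote barriers).** *Let $T\ge2B$, and let the source be uniform on $[T]^L$. The mean transport of a certifying $V$-vote kernel is at least*

*(a) $B/8$, for every $V$;*

*(b) $T/9$, if $V\le2$;*

*(c) $B\log_2(T/B)/2304$, if $V\le4$, $B\ge2$, and $L\ge2$.*

With four votes, the two heaviest atoms can never change together. The Hex theorem then forces one of them to collapse a long chain of inputs in every box, at every scale (Appendix A.3).

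The saving in Theorem 2 requires atoms that couple the lines. Call an atom *linewise* if its output on each line depends only on that line. Temporal quotients are linewise.

**Proposition 4 (Linewise barrier).** *If $L\ge2B$, a certifying kernel with $V$ linewise atoms has mean transport at least $\frac T9\min\{\frac12,1-\frac V{2B}\}$ under the uniform source.*

### 5.2 The exact worst-case threshold

**Theorem 5 (Equal weights).** *Let $V\le L$, and fix disjoint groups $G_1,\dots,G_V$ of $g=\lfloor L/V\rfloor$ lines. Suppose that, for every $r$ and every input, $\Pi_r$ displaces the spikes in $G_r$ by less than $g(T-1)/2$ in total. Then some pair of inputs at distance at most $B$ changes at least*

$$\min\{B,\lfloor V/2\rfloor+1\}$$

*atoms. Consequently, an equally weighted certifying kernel with $V\le\min\{2B,L\}$ moves some spike of some input by at least $(T-1)/2$, and its worst-case transport is at least $(T-1)/(4V^2)$.*

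For $L\ge2B$, Period-$(2B+1)$ therefore has the fewest votes among equally weighted certifying kernels whose worst-case transport stays bounded as $T$ grows.

A Sperner-type argument gives a small cube on which each atom is nonconstant. The theorem needs more, namely a single pair that changes many atoms. Our proof reuses the kernel. If a distance-$B$ retiming always changes fewer than $B$ atoms, then passing through the kernel frees one unit of budget. We spend that unit on a new dimension and repeat. After $V$ rounds, the Poincaré–Miranda theorem forces a majority of the atoms to change (Appendix A.4).

### 5.3 Arbitrary weights

Unequal weights can trade votes for transport. For $V\le2B-2$, give weight $1/(2B+1)$ to each phase of Period-$(V-1)$ and the remainder to the empty cut set; for $V=1$, use only the latter. This is the calibration used by Anonymous (2027, Section 5.3). It has $\delta\le B/(2B+1)$ and

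$$\max_xD(x)\le B+\frac{2B+2-V}{2B+1}\cdot\frac T2\le B+T\Bigl(1-\frac V{2B}\Bigr).\tag{1}$$

**Theorem 6 (Worst-case trade-off).** *There are absolute constants $c>0$ and $C\ge2$ such that the following hold for $L\ge4B$.*

*(a) A certifying kernel with $V\le2B-C\sqrt B$ votes has worst-case transport at least $cT(1-V/(2B))$.*

*(b) Let each input $x$ be assigned a law $Q_x$ on at most $V$ inputs, with $Q_{x'}(\operatorname{supp}Q_x)\ge1/2$ whenever $d(x,x')\le B$. If $2V\le2B-C\sqrt B$, then $\mathbb E_{y\sim Q_x}d(x,y)/L\ge cT(1-V/B)$ for some $x$.*

Part (b) shows that $\Omega(B)$ evaluations remain necessary when the weights depend on the input. Its overlap condition is needed for unanimous votes to be certifiable. If it fails, the indicator of $\operatorname{supp}Q_x$ is a classifier that is unanimous at $x$ and outvoted at $x'$. Appendix A.5 proves both parts, and Table 1 collects the bounds.

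Table 1: Optimal transport of certifying kernels on latency codes with $T\ge2B$. All implied constants are absolute. A constant atom gives the upper bound in the first row.

| Criterion | Votes | Conditions | Transport | Source |
|---|---|---|---|---|
| Uniform mean | $1,2$ | none | $\Theta(T)$ | Thm. 3 |
| Uniform mean | $3,4$ | $B,L\ge2$ | $\Theta(B\log(T/B))$ | Thms. 2, 3 |
| Uniform mean | $\ge5$ | none | $\Theta(B)$ | Thms. 2, 3 |
| Worst case | $\le2B-C\sqrt B$ | $L\ge4B$ | $\Theta(B+T(1-\frac V{2B}))$ | Thms. 3, 6; Eq. (1) |
| Worst case | $\le2B$ | equal weights, $L\ge V$ | $\ge(T-1)/(4V^2)$ | Thm. 5 |
| Worst case | $\ge2B+1$ | none | $\Theta(B)$ | Thm. 3; Sec. 3.2 |

## 6 Limitations

Theorem 2 counts classifier evaluations only. Its projections search a random codebook in dimension $N$, and we know no polynomial-time implementation. The constant 80 is far above the value near $1/2$ that periodic kernels attain on uniform latency codes, so the bound is informative only at long horizons. We claim neither optimality for dense lines nor a gain in certified accuracy.

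The lower bounds require a guarantee for all nearby pairs. They do not cover certificates that may fail on exceptional inputs regardless of the classifier. For arbitrary weights, the worst-case threshold is located only within $O(\sqrt B)$, and the factor $V^{-2}$ in Theorem 5 is not claimed to be tight.

## 7 Conclusion

The periodic quotient's vote count can be reduced from $2B+1$ to five while keeping mean transport $O(B)$ and a hit bound for all inputs. For uniform latency codes with $B,L\ge2$, five is the minimum as $T/B$ grows. For worst-case latency codes on at least $2B$ lines, no equally weighted vote can be saved without letting transport grow with the horizon. Efficient five-vote kernels and the exact weighted threshold remain open.

## A Proof Details

### A.1 Padded projections

*Proof of Lemma 1.* Draw a Poisson process on $\mathbb Z^N\times(0,\infty)$ whose intensity is counting measure times Lebesgue measure. At input $x$, give a point $(z,t)$ the score $\|x-z\|_1+\tau\log t$. Let $Z(x)$ be the site $z$ of the lowest-scoring point, and let $\rho(x)$ be half the gap between the two lowest scores.

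For fixed $x$, replace $t$ by $te^{\|x-z\|_1/\tau}$. This gives a homogeneous Poisson process of finite rate, with arrival times $\Gamma_1<\Gamma_2<\cdots$. Its marks $z$ are independent of the times and have law proportional to $e^{-\|x-z\|_1/\tau}$. The scores are $\tau\log\Gamma_i$. Thus $Z(x)$ and $\rho(x)=\frac\tau2\log(\Gamma_2/\Gamma_1)$ are well defined and independent. Since $\Gamma_1/\Gamma_2$ is uniform on $(0,1)$,

$$\Pr[\rho(x)\le u]=1-e^{-2u/\tau}\le\frac{2u}\tau,\qquad\mathbb E\|x-Z(x)\|_1=\frac N{\sinh(1/\tau)}\le N\tau.$$

Each score is 1-Lipschitz in $x$. So are the lowest and second-lowest scores, and hence so is $\rho$. Moving to $x'$ reduces the winner's lead by at most $2d(x,x')$. Therefore $Z(x')=Z(x)$ when $d(x,x')<\rho(x)$.

Define $R:\mathbb Z^N\to\mathcal X$ as follows. On a line with $K$ events, subtract $(0,1,\dots,K-1)$, clip to $[0,T-K]$, sort, and add $(0,1,\dots,K-1)$ back. Each step is nonexpansive in $\ell_1$, and $R$ fixes $\mathcal X$. The map $Y=R\circ Z$ has the required properties. □

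### A.2 Constant-vote kernels

*Proof of Theorem 2.* Put $\tau_j=8VB\cdot4^j$, and let $J$ be the least $j\ge0$ with $\tau_j\ge T$. For $j<J$, draw independent pairs $(Y_j,\rho_j)$ from Lemma 1 at scale $\tau_j$. Let $Y_J$ be a constant map into $\mathcal X$. Then $\mathbb E\,d(x,Y_j(x))\le N\tau_j$ for every $j\le J$.

**Choosing a level.** For integers $n\ge0$, define

$$A_n=\{x:\ \rho_i(x)>(V(i+1)-n)B\ \text{ for all }\lfloor n/V\rfloor\le i<J\}.$$

Increasing $n$ by one lowers every threshold by $B$ and adds no condition. Since the $\rho_i$ are 1-Lipschitz, $A_{n+1}$ contains every input within distance $B$ of $A_n$. Also $A_{VJ}=\mathcal X$. Hence $H(x)=\min\{n:x\in A_n\}$ lies in $[0,VJ]$ and changes by at most one under a retiming within budget. Assign atom $r\in\{1,\dots,V\}$ the level

$$j_r(x)=\lfloor(H(x)+r-1)/V\rfloor\in\{0,\dots,J\}.$$

**At most one change.** Let $d(x,x')\le B$. At most one $r$ has $j_r(x)\ne j_r(x')$. Consider any other $r$, with common level $j$. Then $H(x)\le Vj+V-1$, so $x\in A_{Vj+V-1}$. If $j<J$, this gives $\rho_j(x)>B$, and hence $Y_j(x)=Y_j(x')$. The same equality is trivial for $j=J$. Thus the pair

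$$\bigl(j_r(x),\,Y_{j_r(x)}(x)\bigr)\tag{2}$$

changes for at most one $r$.

**Tail of the level.** If $j_r(x)>j$, then $x\notin A_{Vj}$. A union bound gives

$$\Pr[j_r(x)>j]\le\sum_{m\ge0}\frac{2V(m+1)B}{4^m\tau_j}=\frac{32VB}{9\tau_j}\le\frac12\,4^{-j}.\tag{3}$$

Let $j^*$ be any level determined by the values $\rho_i(x)$. It is independent of the values $Y_i(x)$, so

$$\frac1N\,\mathbb E\,d(x,Y_{j^*}(x))\le\mathbb E\,\tau_{j^*}=\tau_0+\sum_{j<J}3\tau_j\Pr[j^*>j].\tag{4}$$

**Three votes.** Take $V=3$ and $\Pi_r(x)=Y_{j_r(x)}(x)$. Then $\delta\le1/3$, and (3) and (4) give $\mathbb E\,D(x)\le24B+36BJ$. If $J\ge1$, minimality gives $4^J<T/(6B)$, so $J<\frac12\log_2(T/B)-1$. If $J=0$, use $T\ge2B$. In both cases $\mathbb E\,D(x)\le24B\log_2(T/B)$.

**Two hierarchies.** For (a), draw two independent copies of the construction. Atom $r$ computes the pair (2) in both copies and outputs the projection with the lower level, preferring the first copy in a tie. At most two atoms change under a retiming within budget. The selection depends only on the padding values in the two copies, so (4) still applies. The selected level exceeds $j$ with probability at most $\frac14 16^{-j}$. Therefore

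$$\mathbb E\,D(x)\le\tau_0\Bigl(1+\frac34\sum_{j\ge0}4^{-j}\Bigr)=16VB.$$

These expectations are over the construction and hold for every $x$. The hit bounds hold almost surely for all pairs. Averaging over the source and fixing a realization that does at least as well as the average proves both parts. □

### A.3 Mean-transport lower bounds

We use the fact that a uniform point of $[T]$ has mean distance at least $\lfloor T^2/4\rfloor/T\ge2T/9$ from any fixed point.

*Proof of Theorem 3.* For (a), let $e_\ell(x)$ be the weighted displacement on line $\ell$. If $x_\ell<T-B$, let $x'$ delay that spike by $B$. More than half of the weight has the same output at $x$ and $x'$, so $e_\ell(x)+e_\ell(x')\ge B/2$. There are at least $T^L/2$ such pairs, and each input belongs to at most two. Hence $\mathbb E\,e_\ell\ge B/8$.

Order the weights decreasingly. If $\mu_1\ge1/2$, then $\Pi_1$ cannot change under a unit move. It is therefore constant, and the mean transport is at least $T/9$. This proves (b). It also proves (c) in this case, because $T\ge B\log_2(T/B)$.

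In the remaining case of (c), $\mu_1\ge\mu_2>1/6$ and $\mu_1+\mu_2\ge1/2$. So $\Pi_1$ and $\Pi_2$ never both change between inputs within distance $B$. Choose two lines and freeze the others, which leaves a copy of $[T]^2$. Let $e(x)$ be the sum of the displacements of $\Pi_1$ and $\Pi_2$ on the two chosen lines. Put $b=\lfloor B/2\rfloor$, and let $n$ be even with $nb\le T$.

**One grid.** Consider an $n\times n$ grid of spacing $b$ in $[T]^2$. The corners of an elementary square are pairwise within distance $B$. If $\Pi_1$ is not constant on them, the pairs that it separates form a connected graph on the four corners. Since $\Pi_2$ agrees on each such pair, $\Pi_2$ is constant on the corners. Color each square by the index of an atom that is constant on its corners.

By the Hex theorem (Gale, 1979), a two-colored square board has a monochromatic chain joining two opposite sides, with consecutive squares sharing a corner. The corresponding atom has a single output on all corners of the chain. These corners meet all $n$ columns or all $n$ rows of the grid. An open interval of length $nb/2$ contains at most $n/2$ points of spacing $b$. So at least $n/2$ of the $n^2$ grid points have $e\ge nb/4$.

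**All scales.** Disjoint boxes of side $nb$ cover at least a quarter of $[T]^2$, and each box splits into $b^2$ such grids. Thus $\Pr[e\ge nb/4]\ge1/(8n)$. Take $n=2^i$ for $1\le i\le I=\lfloor\log_2(T/b)\rfloor$. Then

$$\mathbb E\,e\ge\sum_{i=1}^I\frac{2^ib}8\Pr\Bigl[e\ge\frac{2^ib}4\Bigr]\ge\frac{bI}{64}.$$

Averaging over the frozen lines and the chosen pair gives $\mathbb E\,D\ge\frac16\cdot\frac12\cdot\frac{bI}{64}$. Finally, $b\ge B/3$ and $I\ge\log_2(T/B)$. □

*Proof of Proposition 4.* Call an atom active if it is nonconstant on at least $B$ lines, and let $m$ be the number of active atoms. Greedily assign to the $\min\{B,m\}$ heaviest active atoms distinct lines on which they are nonconstant. On each assigned line, choose two adjacent times that its atom distinguishes. This gives two inputs within distance $B$ on which all these atoms change, so their total weight is below $1/2$. The active atoms therefore weigh less than $\max\{1/2,V/(2B)\}$. Every other atom is constant on at least $L/2$ lines and has mean displacement at least $T/9$ per spike. □

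### A.4 The equal-weight threshold

A *$(k,s)$-filling* is a continuous map $\Lambda$ from $[0,1]^k$ to probability laws on $\{0,1\}^k$ such that, for every $u$:

- the support of $\Lambda(u)$ has Hamming diameter at most $s$;
- if $u_i\in\{0,1\}$, every point $z$ of the support has $z_i=u_i$.

*Proof of Theorem 5.* Let $m$ be the largest number of atoms that change between inputs within distance $B$. Assume $m\le B-1$; we must show $m>V/2$. We construct a $(k,m)$-filling for $k=0,\dots,V$ by induction. The case $k=0$ is trivial. Let $\Lambda$ be a $(k-1,m)$-filling, and put $n=g(T-1)$.

**Adding a coordinate.** The product

$$\Lambda'(u)=\Lambda(u_1,\dots,u_{k-1})\otimes\operatorname{Bernoulli}(u_k)$$

has support diameter at most $m+1\le B$. It is a $(k,B)$-filling.

**Extending by reflection.** Let $\phi:[0,n]^k\to[0,1]^k$ send each coordinate to its distance from the nearest even integer. It restricts to a bijective isometry on every unit lattice cube $P$. For $u\in P$, let $\widetilde\Lambda(u)$ be the image of $\Lambda'(\phi(u))$ under $(\phi|_P)^{-1}$.

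If $u_i$ is an integer, every point in the support of $\widetilde\Lambda(u)$ has $i$th coordinate $u_i$. If $u_i$ is not an integer, all cubes containing $u$ have the same $i$th side. The definition is therefore independent of $P$, and $\widetilde\Lambda$ is continuous on $[0,n]^k$. Its values are laws on $\{0,\dots,n\}^k$ whose supports have $\ell_1$ diameter at most $B$.

**Applying the kernel.** For each group, fix a monotone path of $n$ unit moves from the state with all spikes at $0$ to the state with all spikes at $T-1$. For $z\in\{0,\dots,n\}^k$, let $\iota(z)$ be the input that has $G_r$ at step $z_r$ of its path for $r\le k$, and all other spikes at $0$. The map $\iota$ is an isometry.

Define $f(z)\in\{0,1\}^k$ by setting $f_r(z)=1$ exactly when the spike times of $\Pi_r(\iota(z))$ on $G_r$ sum to more than $n/2$. The displacement hypothesis gives $f_r(z)=0$ when $z_r=0$, and $f_r(z)=1$ when $z_r=n$. If $\|z-z'\|_1\le B$, then $f(z)$ and $f(z')$ differ in at most $m$ coordinates. Sending $u\in[0,1]^k$ to the image of $\widetilde\Lambda(nu)$ under $f$ therefore defines a $(k,m)$-filling. This completes the induction.

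**A balanced law.** Now let $\Lambda$ be a $(V,m)$-filling. The continuous function $u\mapsto\mathbb E_{z\sim\Lambda(u)}z_r-\frac12$ is negative on the face $u_r=0$ and positive on the face $u_r=1$. By the Poincaré–Miranda theorem, these $V$ functions have a common zero $u$. Two independent samples from $\Lambda(u)$ differ in $V/2$ coordinates on average. They coincide with positive probability, so some pair in the support differs in more than $V/2$ coordinates. Hence $m>V/2$.

If $V\le2B$, then $\min\{B,\lfloor V/2\rfloor+1\}\ge V/2$. An equally weighted certifying kernel must therefore violate the displacement hypothesis for some $r$ and $x$. Some spike in $G_r$ then moves by at least $(T-1)/2$. Since $g\ge L/(2V)$,

$$D(x)\ge\frac{g(T-1)}{2VL}\ge\frac{T-1}{4V^2}.\qquad\square$$

### A.5 The weighted trade-off

We use three published theorems.

- **Spencer (1985).** There is an absolute $\kappa\ge1$ such that, given $m\ge j$ vectors in $\{\pm1\}^j$, some $z\in\{\pm1\}^j$ has inner product at most $\kappa\sqrt m$ in absolute value with each of them.
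- **Chudnovsky (2000); Meshulam (2003).** If every set of at most $2j$ vertices of a finite graph lies in the closed neighborhood of some vertex, then the clique complex is $(j-1)$-connected. Bendersky & Grbić (2023, Theorem 1.3) state this in terms of the complement graph.
- **Kashin (1977).** There is an absolute $a>0$ such that $\mathbb R^L$ has a subspace of dimension $\lfloor L/2\rfloor$ on which $\|v\|_1\ge2a\sqrt L\|v\|_2$.

Put $k=\lfloor2B-2\kappa\sqrt B\rfloor$, and assume $k\ge1$ and $L\ge4B$. Let $o$ be the center of $[0,T-1]^L$. Say that $y\in[T]^L$ *opposes* $v\in\mathbb R^L$ if $\langle v,y-o\rangle\le0$.

**Lemma 7 (A sphere of test laws).** *There is a $(k+1)$-dimensional subspace $W\subset\mathbb R^L$, with unit sphere $\mathbb S$, and a continuous family $(\Lambda_v)_{v\in\mathbb S}$ of laws on $[T]^L$ whose supports have diameter at most $B$. Moreover, if $x\in\operatorname{supp}\Lambda_v$ and $y$ opposes $v$, then $d(x,y)\ge a^2LT/8$.*

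*Proof.* Call a face of a unit lattice cube in $[0,T-1]^L$ a cell. For a cell $P$, let $\mathcal R(P)$ be the space of laws on its vertices with support diameter at most $B$. This is the clique complex of the graph joining vertices within distance $B$.

Suppose $P$ has dimension $j$, with $1\le j\le k$, and identify its vertices with $\{\pm1\}^j$. By Spencer's theorem, any $2j$ vertices are within distance

$$\frac j2+\frac{\kappa\sqrt{2j}}2\le\frac k2+\kappa\sqrt B\le B$$

of a common vertex. So $\mathcal R(P)$ is $(j-1)$-connected.

Map each lattice point to its point mass, and extend over cells in order of dimension. The boundary of a $j$-cell $P$ is a $(j-1)$-sphere already mapped into $\mathcal R(P)$, so the map extends over $P$ within $\mathcal R(P)$. We obtain a continuous map $\Lambda$ on the union of all cells of dimension at most $k$, with $\Lambda(P)\subseteq\mathcal R(P)$.

Since $k+1\le L/2$, we can choose $W$ inside a Kashin subspace. Perturb it slightly so that every maximal minor of a basis matrix is nonzero and $\|v\|_1>a\sqrt L$ on $\mathbb S$. Each $v\in\mathbb S$ then has at most $k$ zero coordinates. By compactness, there is $\varepsilon>0$ such that each $v\in\mathbb S$ has at most $k$ coordinates with $|v_\ell|<\varepsilon$ and satisfies $\|v\|_1-2k\varepsilon\ge a\sqrt L$. Define

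$$F(v)_\ell=\frac{T-1}2\bigl(1+\operatorname{clip}_{[-1,1]}(v_\ell/\varepsilon)\bigr).$$

The point $F(v)$ has at most $k$ noninteger coordinates, so we may set $\Lambda_v=\Lambda(F(v))$.

Every $x\in\operatorname{supp}\Lambda_v$ is a vertex of the smallest cell containing $F(v)$. It therefore agrees with $F(v)$ wherever $|v_\ell|\ge\varepsilon$. If $y$ opposes $v$, then

$$\|x-y\|_2\ge\langle v,x-y\rangle\ge\langle v,x-o\rangle\ge\frac{T-1}2(\|v\|_1-2k\varepsilon)\ge\frac{T-1}2\,a\sqrt L.$$

Hence $d(x,y)\ge\|x-y\|_2^2/(T-1)\ge a^2LT/8$. □

The next lemma is a form of the Lebesgue covering theorem.

**Lemma 8 (Covering).** *Let $\psi_i:\mathbb S\to[0,\infty)$ be finitely many continuous functions, at most $k$ of which are positive at any point, and let $y_i\in[T]^L$. There is $v\in\mathbb S$ such that $y_i$ opposes $v$ whenever $\psi_i(v)>0$.*

*Proof.* Let $w_i$ be the orthogonal projection of $y_i-o$ onto $W$, and put $\Phi(v)=\sum_i\psi_i(v)\langle v,w_i\rangle_+\,w_i$. If the claim fails, then $\langle v,\Phi(v)\rangle>0$ on $\mathbb S$. The map $\Phi/\|\Phi\|_2$ is then homotopic to the identity and hence surjective. But its image lies in finitely many subspaces of dimension at most $k$, which cannot cover $\mathbb S$. □

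*Proof of Theorem 6.* Take $C=6\kappa$ and $c=a^2/96$. Note that $2B-k\le3\kappa\sqrt B$.

For (a), the hypothesis gives $k-V\ge(2B-V)/2>0$. Let $s=\min\{V,k-V\}$. Set $k_r=2$ for the $s$ heaviest atoms and $k_r=1$ for the others, so that $\sum_rk_r\le k$. Define

$$p_{r,y}(v)=\Pr_{x\sim\Lambda_v}[\Pi_r(x)=y],\qquad\psi_{r,y}=\Bigl(p_{r,y}-\frac1{k_r+1}\Bigr)_+.$$

For each $r$, at most $k_r$ of the functions $\psi_{r,y}$ are positive at any point. Lemma 8 gives a $v$ at which $p_{r,y}(v)\le1/(k_r+1)$ unless $y$ opposes $v$.

Let $\eta$ be the probability that $\Pi_r(x)$ opposes $v$, for independent $r\sim\mu$ and $x\sim\Lambda_v$. Two independent samples from $\Lambda_v$ are within distance $B$, and the kernel is certifying. Therefore

$$\frac12<\sum_r\mu_r\sum_yp_{r,y}(v)^2\le\sum_r\frac{\mu_r}{k_r+1}+\eta\le\frac12-\frac s{6V}+\eta.$$

Thus $\eta>s/(6V)\ge\frac1{12}\bigl(1-\frac V{2B}\bigr)$. By Lemma 7, the mean of $D$ under $\Lambda_v$ is at least $\eta a^2T/8$. This proves (a).

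For (b), the hypothesis gives $k-2V\ge B-V>0$. Put $q_y(v)=\mathbb E_{x\sim\Lambda_v}Q_x(y)$, and obtain $v$ by applying Lemma 8 to the functions $(q_y-\frac1{k+1})_+$. Choose $x_0\in\operatorname{supp}\Lambda_v$. By the overlap condition, the law $q(v)$ gives mass at least $1/2$ to $\operatorname{supp}Q_{x_0}$. The points of this set that do not oppose $v$ carry mass at most $V/(k+1)$. So the opposing outputs have mass at least

$$\frac12-\frac V{k+1}\ge\frac{B-V}{4B}.$$

Lemma 7 converts this into the stated transport bound for some $x\in\operatorname{supp}\Lambda_v$. □
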